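# THE RATE OF MERGING OF BAYESIAN BELIEFS IN RELATIVE ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Bayesians share a model for independent and identically distributed data, and the relative entropy between their priors is finite. The expected relative entropies between their successive forecasts then form a summable sequence. We ask how large its $n$th term can be. For the family of all distributions on $k$ letters, and priors at relative entropy at most $t$, where $t\ge1$, the worst case has exact order $t\min(1,\sqrt k/n)$. For general families in which the first two moments of log likelihood ratios are bounded by a multiple of the squared Hellinger distance, the term is $o(1/n)$ for every such pair of priors if and only if the family has finite metric dimension. For convex families with bounded likelihood ratios, and priors at relative entropy at most one, the worst case has, for all large $n$, the order of the geometric mean of $1/n$ and the minimax entropy risk.

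*AMS subject classifications.* Primary 62C10, 62B10; secondary 62F15, 62G20.

*Key words and phrases.* Merging of opinions, predictive density, exchangeability, metric dimension, minimax risk, random coding.

## 1. Introduction

This paper concerns the disagreement, at a given sample size, between two statisticians who use the same family of densities and different priors. Let $\{p_\theta:\theta\in\Omega\}$ be an identifiable family of densities with respect to a measure $\lambda$. A prior $w$ gives the data $X^n=(X_1,\dots,X_n)$ the mixture density $m_n^w=\int p_\theta^n\,w(d\theta)$, and gives the next observation the predictive density $\hat p_n^w(x)=m^w_{n+1}(X^n,x)/m^w_n(X^n)$. For a second prior $v$, put

$$\Delta_n(w,v)=E_w\,D(\hat p_n^w\,\|\,\hat p_n^v)=D(m^w_{n+1}\|m^v_{n+1})-D(m^w_n\|m^v_n), \tag{1.1}$$

where $D$ is relative entropy and $E_w$ is expectation when the parameter is drawn from $w$. This is also the excess Bayes risk, under entropy loss, of forecasting with $v$ when $w$ is correct.

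In the last section of their report, Clarke and Barron (1990), following McCulloch (1986), obtain for smooth families the identity

$$\sum_{n=0}^\infty\Delta_n(w,v)=D(w\|v). \tag{1.2}$$

They infer that the sample sizes at which $\Delta_n$ is larger than $1/n$ matter little in the aggregate. Our question is whether there can be infinitely many such sample sizes, and how large the disagreement can then be. Summability does not answer this, because $\Delta_n$ need not be monotone. We study fixed pairs of priors and also the worst case,

$$\Delta_n^*(t)=\sup\{\Delta_n(w,v):D(w\|v)\le t\}. \tag{1.3}$$

No smoothness is asked of the priors, and $dw/dv$ may be unbounded.

For the family of all distributions on $k$ letters we show that

$$\Delta_n^*(t)\asymp t\,\min\{1,\sqrt k/n\},\qquad n\ge1,\ t\ge1, \tag{1.4}$$

with absolute constants. By de Finetti's theorem this covers every pair of laws of infinite exchangeable sequences on a finite alphabet whose relative entropy is finite.

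For general families we assume that the first two moments of log likelihood ratios are controlled by Hellinger distance. Then $\Delta_n$ exceeds $1/n$ only finitely often, for every pair with $D(w\|v)<\infty$, exactly when the family has finite metric dimension. Under the stronger assumption that chi-square and squared Hellinger distances are comparable, we find the order of $t+\max_{m\le n}m\Delta_m^*(t)$. For convex families with bounded likelihood ratios we obtain, at every large $n$,

$$\Delta_n^*(1)\asymp\sqrt{\rho_n/n}, \tag{1.5}$$

where $\rho_n$ is the minimax entropy risk of density estimation from $n$ observations.

Merging under absolute continuity is due to Blackwell and Dubins (1962), and its relation to consistency to Diaconis and Freedman (1986). For arbitrary processes, Sandroni and Smorodinsky (1999) give a rate along a set of times of density one, and Vovk (2007) gives cumulative bounds. Catalano and Lavenant (2023) obtain rates in transport distance for priors built from completely random measures. For an arbitrary pair of priors at a specified time, the best bound known to us comes from comparing both forecasts with a good estimator of the true density. On $k$ letters, or in the setting of (1.5), that comparison can give no better than the order $k/n$ or $\rho_n$.

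Closest in method is the literature on the information in additional observations. Helgeland (1982) and Mammen (1986) bound the deficiency between two sample sizes by hiding synthetic observations among real ones. Axelrod et al. (2020, 2022) obtain in this way deficiency bounds of order $\sqrt k/n$ on $k$ letters, and of the form (1.5) with chi-square risk in place of $\rho_n$. They give lower bounds for product models and several particular families. Wiklund (2020) obtains the order $n^{-1/2}$ for rich classes of densities.

A deficiency bound gives an upper bound for (1.1) when $dw/dv$ is bounded above and away from zero, with a constant depending on those bounds. It gives no lower bound, and it does not control the unbounded losses allowed in (1.3). We borrow the hiding idea, but let the synthetic observation depend on the parameter through a truncation, and bound the information that it then carries. Our general lower bounds use the approximation of output distributions by random codes, from Wyner (1975) and Han and Verdú (1993), on the square-root scale familiar from Strassen (1962).

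Section 2 lists the conditions and four theorems. They are proved in Sections 3 to 5. Section 6 gives applications and an example showing that finite dimension alone does not suffice for a uniform $1/n$ bound.

## 2. Conditions and Statements of the Main Results

The sample space and $\Omega$ are standard Borel spaces, $\lambda$ is $\sigma$-finite, $p_\theta(x)$ is jointly measurable, and distinct parameters give distinct distributions. Write
$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \chi^2(p\|q)=\int (p-q)^2/q,$$
and recall that $h^2\le D\le\chi^2$. The letters $c,C$ denote positive constants that may change from line to line. The relation $\asymp$ means that the ratio of the two sides lies between two such constants.

**Condition 1:** *There is an $A\ge1$ such that, for all $p,q$ in the family,*
$$D(p\|q)\le A\,h^2(p,q)\quad\text{and}\quad\int p\log^2(p/q)\le A\,h^2(p,q).$$

**Condition 2:** *There is an $A\ge1$ such that $\chi^2(p\|q)\le A\,h^2(p,q)$ for all $p,q$ in the family.*

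**Condition 3:** *The family is a convex set of densities, and there is a $B\ge1$ such that $p\le Bq$ almost everywhere for all $p,q$ in it.*

Condition 3 implies Condition 2 with $A=4B$. Condition 2 implies Condition 1 with the same $A$, since $\log^2y\le(y-1)^2/y$.

Call a finite subset $F$ of the family, with at least two members, an *$\eta$-cluster* if all Hellinger distances between distinct members lie in $[\eta,4\eta]$. The dimension visible at sample size $n$ is

$$d_n=\max\Big\{1,\ \sup\,\min(\log|F|,\ n\eta^2)\Big\}, \tag{2.1}$$

where the supremum is over all $\eta>0$ and all $\eta$-clusters $F$. The sequence $d_n$ is nondecreasing and $d_n\le2n$. The family has *finite metric dimension* if $d_n$ is bounded, that is, if clusters have bounded size. This is the doubling property for the Hellinger metric.

The first theorem needs none of the conditions.

**Theorem 1:** *For the family of all distributions on $k\ge2$ letters, all $n\ge1$ and all $t\ge1$,*
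$$c\,t\min\{1,\sqrt k/n\}\le\Delta_n^*(t)\le C\,t\min\{1,\sqrt k/n\},$$
*where $c,C$ are absolute constants. Also $n\Delta_n(w,v)\to0$ whenever $D(w\|v)<\infty$.*

**Theorem 2:** *Under Condition 1 the following are equivalent.*

*(i) The family has finite metric dimension.*

*(ii) Whenever $D(w\|v)<\infty$, the inequality $\Delta_n(w,v)>1/n$ holds for only finitely many $n$.*

*(iii) Whenever $D(w\|v)<\infty$, we have $n\Delta_n(w,v)\to0$.*

*(iv) $\sup_n n\Delta_n^*(1)<\infty$.*

*If they fail, then for every positive sequence $\varepsilon_n\to0$ there are priors with $v/2\le w\le2v$ such that*
$$\Delta_n(w,v)>\varepsilon_n\sqrt{d_n}/n\quad\text{for infinitely many }n. \tag{2.2}$$

**Theorem 3:** *Under Condition 2, for all $n\ge1$ and $t\ge1$,*
$$t+\max_{m\le n}m\,\Delta_m^*(t)\ \asymp\ t+\min\{t\sqrt{d_n},\ d_n\}, \tag{2.3}$$
*with constants depending only on $A$. Also $\Delta_n(w,v)=o(\sqrt{d_n}/n)$ whenever $D(w\|v)<\infty$.*

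By (2.2), the last assertion cannot be improved in any infinite dimensional family satisfying Condition 2. For convex families the maximum over $m$ can be removed. Let $\delta$ be the Hellinger diameter of the family, and let
$$\rho_n=\inf_{\hat p}\sup_\theta E_\theta D(p_\theta\|\hat p),$$
where the infimum is over density estimators based on $X^n$.

**Theorem 4:** *Under Condition 3, for $1\le t\le n\delta^2$,*
$$\Delta_n^*(t)\ \asymp\ \min\Big\{t\sqrt{\rho_n/n},\ \ \rho_n+t/n\Big\}, \tag{2.4}$$
*with constants depending only on $B$.*

**Remark:** The theorems determine orders of magnitude. We do not find the best constants, or the behavior of $\Delta_n^*(t)$ as $t\to0$.

Three standard facts will be used.

*Efron–Stein inequality* (Efron and Stein, 1981). If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th of them, then $\operatorname{Var}Y\le\sum_iE(Y-Y_i)^2$.

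*Negative association* (Joag-Dev and Proschan, 1983). Multinomial counts $a_x$ satisfy $E\prod_x g_x(a_x)\le\prod_xEg_x(a_x)$ if the nonnegative functions $g_x$ are all nondecreasing or all nonincreasing.

*Tests between Hellinger balls* (Le Cam, 1986, Section 16.4; Birgé, 2006). For densities $p\ne q$ there is a nonrandomized test based on $l$ observations, between the balls of radius $h(p,q)/4$ about them, with both maximal error probabilities at most $2\exp(-lh^2(p,q)/8)$.

## 3. Proof of Theorem 1

The lemmas of this section require none of Conditions 1 to 3. Fix priors with $D(w\|v)<\infty$ and work on the probability space where $\Theta\sim v$. Put
$$f=\frac{dw}{dv}(\Theta),\qquad r_n=\frac{m_n^w(X^n)}{m_n^v(X^n)}=E_v[f\mid X^n],\qquad\Phi_n=\phi(f,r_n).$$
Here $\phi(x,y)=x\log(x/y)-x+y$, which is nonnegative, jointly convex and homogeneous of degree one. Direct calculation gives

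$$E_v\Phi_n=D(w\|v)-D(m_n^w\|m_n^v),\qquad\Delta_n(w,v)=E_v\Phi_n-E_v\Phi_{n+1}. \tag{3.1}$$

By identifiability, $\Theta$ is almost surely a function of the whole sequence of observations (Doob, 1949), so $r_n\to f$ almost surely. Jensen's inequality gives

$$r_n\log^+r_n\le E_v[f\log^+f\mid X^n],\quad\text{and}\quad E_vf\log^+f\le1+D(w\|v). \tag{3.2}$$

Thus $r_n\log r_n$ is uniformly integrable and $E_v\Phi_n\to0$. In particular, (1.2) holds in the present generality.

For $n\ge1$ let $l=\lceil n/2\rceil$, and let $q$ be a density estimator based on $X^l$. For $\Gamma\ge3$ define
$$q_\theta=\min(q,\Gamma p_\theta),\qquad V_\Gamma=\int_{p_\theta>0}\frac{(q_\theta-p_\theta)^2}{p_\theta},\qquad\tau_\Gamma=\int q\log\frac q{q_\theta},$$
$$S=\sum_{i=l+1}^{n+1}\Big(\frac{q_\theta(X_i)}{p_\theta(X_i)}-1\Big).$$
Under $E_v$ these quantities are evaluated at $\theta=\Theta$. Write $\Psi_n=\Phi_n+f+r_n$.

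**Lemma 3.1:** *For every such $q$ and $\Gamma$,*
$$n\Delta_n(w,v)\le2E_v[S^+\Phi_{n+1}]+E_v[n\tau_\Gamma\Psi_n]. \tag{3.3}$$

**Proof:** Let $Y=q_\Theta(X_{n+1})/p_\Theta(X_{n+1})$, so that $0\le Y\le\Gamma$. Let $\beta=\int(q-q_\Theta)$, which satisfies $0\le\beta\le\tau_\Gamma$. Since $E_v[Y\mid\Theta,X^n]=1-\beta$, and $\Phi_{n+1}$ is symmetric in the observations,
$$E_v[Y\Phi_n]=E_v\Phi_n-E_v[\beta\Phi_n],\qquad E_v[Y\Phi_{n+1}]=E_v\Phi_{n+1}+\frac{E_v[S\Phi_{n+1}]}{n+1-l}. \tag{3.4}$$

Put $a=E_v[Yf\mid X^{n+1}]$ and $b=E_v[Y\mid X^{n+1}]$. For a nonnegative function $s$ of $X^{n+1}$,
$$E_v[Y\phi(f,s)\mid X^{n+1}]=E_v[Yf\log f\mid X^{n+1}]-a\log(a/b)+\phi(a,bs).$$
Only the last term depends on $s$, and it is nonnegative. Taking $s=r_n$ and $s=r_{n+1}$ gives
$$E_v[Y\Phi_n]-E_v[Y\Phi_{n+1}]\le E_v\phi(a,br_n). \tag{3.5}$$

Let $q^w$ and $q^v$ be the averages of $q_\theta$ under the two posteriors given $X^n$. Bayes' rule gives $a=r_nq^w/\hat p_n^v$ and $b=q^v/\hat p_n^v$, evaluated at $X_{n+1}$. By homogeneity, the right side of (3.5) is at most $E_v[r_n\int\phi(q^w,q^v)]$. Both $q^w$ and $q^v$ are at most $q$, so
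$$\phi(q^w,q^v)\le q\log(q/q^v)+q-q^w.$$
Integrate, and apply Jensen's inequality to the first term. This yields
$$E_v\phi(a,br_n)\le E_v[r_n\tau_\Gamma]+E_v[f\beta].$$
Combine this with (3.1), (3.4) and (3.5), and use $n+1-l\ge n/2$. □

For a function $Z$ of the parameter and the data, define the norm
$$\|Z\|=\inf\{s>0:\ \sup_\theta E_\theta e^{|Z|/s}\le2\}.$$

**Lemma 3.2:** *The variables $Z\Psi_n$, where $n\ge1$, $Z\ge0$ and $\|Z\|\le1$, are uniformly integrable under $E_v$. Their expectations are at most $C(1+D(w\|v))$, with $C$ absolute.*

**Proof:** We have $\Psi_n\le f\log^+f+f\log^+(1/r_n)+2r_n$, and we treat the three terms in turn. Each moment of $Z$ given $\Theta$ is bounded by an absolute constant. For any event $U$, the Cauchy–Schwarz inequality therefore gives
$$E_v[Zf\log^+f\,1_U]\le C\,(E_vf\log^+f)^{1/2}\,(E_v[f\log^+f\,1_U])^{1/2}.$$
Next, $P_w(r_n<e^{-s})\le e^{-s}$, so $\log^+(1/r_n)$ has bounded fourth moment under $E_w$. Hölder's inequality gives
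$$E_v[Zf\log^+(1/r_n)\,1_U]\le C\,(E_v[f1_U])^{1/2}.$$
Finally, Young's inequality gives $Zr_n\le2r_n\log^+r_n+2e^{Z/2}$. The first summand is controlled by (3.2), and the second is bounded in $L^2$. These three bounds prove both assertions. □

**Lemma 3.3:** *Let $L\ge1$. Suppose that for each $n$ there are a number $d=d(n)\ge1$ and an estimator $q$ based on $X^l$ such that*
$$\|n(V_\Gamma+\Gamma\tau_\Gamma)\|\le Ld\qquad\text{for }\Gamma=3\sqrt d. \tag{3.6}$$
*Then $n\Delta_n(w,v)\le CL(1+D(w\|v))\sqrt d$, with $C$ absolute. If in addition*
$$\lim_{K\to\infty}\ \sup_{n,\theta}\ E_\theta[n\tau_{K\sqrt d}]/\sqrt d=0, \tag{3.7}$$
*then $n\Delta_n(w,v)=o(\sqrt d)$.*

**Proof:** Take $\Gamma=K\sqrt d$ with $K\ge3$. Comparing integrands gives $V_\Gamma\le K^2V_{3\sqrt d}$ and $\tau_\Gamma\le\tau_{3\sqrt d}$. Hence $\|nV_\Gamma\|\le K^2Ld$ and $\|n\tau_\Gamma\|\le L\sqrt d$.

Given $\theta$ and $X^l$, the sum $S$ has at most $n$ independent terms. Each is at most $\Gamma$, has nonpositive mean, and has second moment $V_\Gamma$. Let $s=K\sqrt{Ld}\ge\Gamma$. Since $e^y\le1+y+y^2$ for $y\le1$,
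$$E_\theta e^{S/s}\le E_\theta\exp(nV_\Gamma/s^2)\le2.$$
Thus $\|S^+\|\le2s$. Lemmas 3.1 and 3.2, with $K=3$, prove the first assertion.

For the second, divide (3.3) by $\sqrt d$. The variables $\Psi_n$ are bounded in $L^1$. So (3.7) implies that $n\tau_\Gamma\Psi_n/\sqrt d$ tends to zero in probability as $K\to\infty$, uniformly in $n$. By uniform integrability, its expectation does the same. For fixed $K$, the variable $S^+\Phi_{n+1}/\sqrt d$ tends to zero in probability as $n\to\infty$, because $E_v\Phi_{n+1}\to0$. Its expectation also tends to zero, by Lemma 3.2. Let $n\to\infty$ and then $K\to\infty$. □

To check (3.6), note that if $q$ vanishes where $p_\theta$ does, then $V_\Gamma+\Gamma\tau_\Gamma=\int p_\theta\,\psi_\Gamma(q/p_\theta)$, where
$$\psi_\Gamma(y)=(\min(y,\Gamma)-1)^2+\Gamma y\log^+(y/\Gamma).$$
This function decreases on $[0,1]$ and increases afterwards. It satisfies

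$$\psi_\Gamma(y)\le2(y-1)^2,\qquad\psi_\Gamma(y)\le3\Gamma\phi(y,1). \tag{3.8}$$

The first bound follows from $\Gamma y\log(y/\Gamma)\le y^2/e\le(y-1)^2$ for $y\ge\Gamma\ge3$. The second follows from $\phi(y,1)\ge(y-1)^2/(2\Gamma)$ on $[0,\Gamma]$, the monotonicity of $\phi(y,1)$ for $y\ge1$, and $y\log(y/e)\le\phi(y,1)$.

The lower bound comes from data that rule out a whole set of hypotheses at a predictable time.

**Lemma 3.4:** *Let $G\subset\Omega$ be finite and nonempty, let $\theta_0\notin G$, and suppose that the corresponding densities take finitely many values. Let $\sigma$ be the first $n$ at which $p_\theta^n(X^n)=0$ for all $\theta\in G$. Then*
$$\Delta_n^*(t)\ge t\,P_{\theta_0}(\sigma=n+1).$$

**Proof:** Let $u$ be uniform on $G$, and for large $L$ take
$$w=(1-t/L)u+(t/L)\delta_{\theta_0},\qquad v=(1-e^{-L})u+e^{-L}\delta_{\theta_0}.$$
Then $D(w\|v)\le t$. Fix $n$ and let $L\to\infty$. On $\{m_n^u>0\}$ the ratio $r_n$ tends uniformly to one. On the complement, $m_n^w=(t/L)p_{\theta_0}^n$ and $\log r_n=L+\log(t/L)$. Therefore $D(m_n^w\|m_n^v)\to tP_{\theta_0}(\sigma\le n)$. Now use (1.1). □

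**Proof of Theorem 1, upper bound part:** Let $q$ be the empirical distribution of $X^l$, and take $d=k$ and $\Gamma=3\sqrt k$. For each letter $x$ with $p_\theta(x)>0$, let $a_x$ be its count, let $\mu_x=lp_\theta(x)$, and put $W_x=\mu_x\psi_\Gamma(a_x/\mu_x)$. Then $\sum_xW_x=l(V_\Gamma+\Gamma\tau_\Gamma)$. By (3.8),
$$E_\theta W_x\le2,\qquad W_x\le9\sqrt k\,\phi(a_x,\mu_x).$$
The Chernoff bounds for the binomial give $P_\theta(\phi(a_x,\mu_x)\ge s)\le2e^{-s}$. Using $e^y\le1+y+y^2e^y$ for $y\ge0$, we get, for a small absolute constant $c$,
$$E_\theta\exp(cW_x/k)\le1+2c/k+Cc^2/k\le2^{1/k}.$$

Split $W_x$ into $W_x1\{a_x\ge\mu_x\}$, which is nondecreasing in $a_x$, and $W_x1\{a_x<\mu_x\}$, which is nonincreasing. By negative association, each of the two resulting sums has norm at most $k/c$. So (3.6) holds with an absolute $L$. For every $\Gamma\ge3$, the first bound in (3.8) gives $E_\theta[l\tau_\Gamma]\le2k/\Gamma$, and (3.7) follows.

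Lemma 3.3 and the bound $\Delta_n(w,v)\le D(w\|v)$ now prove the upper bound and the limit.

**Proof of Theorem 1, lower bound part:** Call one letter the blank. Let $\theta_0$ give probability $\alpha=1/\max(K,n+1)$ to each of the other $K=k-1$ letters, and the remaining probability to the blank. Let $Y$ be the number of distinct nonblank letters in $X^n$. Let $U$ be the event that $X_{n+1}$ is a nonblank letter not seen before. Then
$$P_{\theta_0}(U)=K\alpha(1-\alpha)^n\ge K\alpha/e.$$

Given $U$ and $X_{n+1}$, the first $n$ observations are independent draws with one letter excluded. By symmetry, the conditional law of $Y$ does not depend on which letter that is. Let $s^2$ be its variance. Occupancy indicators are negatively correlated, so $s^2\le K/4$. If $K\ge n+1$ there are no blanks. In that case apply the Efron–Stein inequality with $Y_i$ equal to one plus the number of distinct letters among the other $n-1$ draws. It gives
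$$s^2\le n(n-1)/(K-1)\le n^2/K.$$

By Chebyshev's inequality, some integer $y\le K-1$ has $P_{\theta_0}(Y=y\mid U)\ge c/(1+s)$. Let $G$ consist of the uniform distributions on the sets made of the blank and $y$ other letters. Then $\{\sigma=n+1\}=U\cap\{Y=y\}$. The probability of this event is at least $c\sqrt K/(n+1)$ if $K\le n$, and at least $c/(1+n/\sqrt K)$ otherwise. Lemma 3.4 completes the proof. □

## 4. Proof of Theorem 2

The first lemma is the classical estimator of Le Cam and Birgé. We include its proof to match definition (2.1).

**Lemma 4.1:** *For each $l\ge1$ there is an estimator $q$, based on $X^l$ and with values in the family, such that*
$$\sup_\theta E_\theta\exp\{c\,l\,h^2(q,p_\theta)\}\le e^{d_l}. \tag{4.1}$$
*In particular, $\|l\,h^2(q,p_\theta)\|\le Cd_l$. The constants are absolute.*

**Proof:** Write $d=d_l$ and $\epsilon^2=2d/l$. For $\eta\ge\epsilon$, an $\eta$-cluster has at most $e^d$ members. Hence a subset of the family of diameter at most $4\eta$ is a union of at most $e^d$ sets of diameter at most $2\eta$. Let $\mathcal N$ be a maximal $3\epsilon$-separated subset of the family. By iteration, a ball of radius $2^i\epsilon$ contains at most $e^{id}$ points of $\mathcal N$. In particular $\mathcal N$ is finite.

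Perform the test of Section 2 between each pair of points of $\mathcal N$. Let $T(p)$ be the greatest distance from $p$ to a point preferred to it, or zero if there is none. Let $q$ minimize $T$. One of any two distinct points is preferred to the other, so $h(q,p)\le T(p)$ for all $p\in\mathcal N$.

Choose $p\in\mathcal N$ within $3\epsilon$ of $p_\theta$. For $j\ge4$,
$$P_\theta(T(p)>2^j\epsilon)\le2\sum_{i\ge j}\exp\{(i+1)d-4^id/4\}\le4\exp(-4^jd/8).$$
Thus $P_\theta(lh^2(q,p_\theta)>y)\le4e^{-cy}$ for $y\ge Cd$. Integration and Jensen's inequality give both conclusions. □

The next lemma takes a chain of experiments that leads from little information to nearly complete information. It finds two priors that are almost indistinguishable at one link and almost singular at the next.

**Lemma 4.2:** *Assume Condition 1, and let $L\ge1$. There is a constant $C_1=C_1(A,L)$ with the following property. Let $F$ be a finite set with $\kappa=\log|F|>0$, let $C_1\sqrt\kappa\le b\le\kappa/40$, and put $J=\lfloor\kappa/(20b)\rfloor$. For $0\le j\le J$, let $n_j\ge1$ be an integer and let $p_{\theta,j}$, $\theta\in F$, be members of the family. Suppose that for all distinct $\theta,\theta'$ the numbers $H_j=n_jh^2(p_{\theta,j},p_{\theta',j})$ satisfy*
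$$H_0\le\kappa/(4A),\qquad H_J\ge2\kappa,\qquad H_j\le L\kappa\ \text{ for all }j. \tag{4.2}$$
*For a prior $u$ on $F$ write $g_j^u=\sum_\theta u(\theta)p_{\theta,j}^{n_j}$. For each $j$ let $z_j$ be any density for $n_j$ observations. Then there are $j<J$ and priors $u,u'$ on $F$ such that the disjoint sets*
$$U=\{g_{j+1}^u>e^b(g_{j+1}^{u'}+z_{j+1})\},\qquad U'=\{g_{j+1}^{u'}>e^b(g_{j+1}^u+z_{j+1})\}$$
*satisfy*
$$\int|g_j^u-g_j^{u'}|+\int_{U^c}g_{j+1}^u+\int_{U'^c}g_{j+1}^{u'}\le10^{-3}. \tag{4.3}$$

**Proof:** A large $C_1$ forces $\kappa$ and $b$ to be large. For $G\subset F$, let $g_j^G$ be the mixture under the uniform prior on $G$. Let $\iota_j=\log(p_{\theta,j}^{n_j}/g_j^F)$, and let $R_j(\theta)\in[0,\kappa]$ be its mean under $p_{\theta,j}^{n_j}$.

By convexity and (4.2), $R_0(\theta)\le\kappa/4$. At the other end, use $\sum y_i\le(\sum\sqrt{y_i})^2$ and Jensen's inequality to get
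$$\kappa-R_J(\theta)=E\log\sum_{\theta'}\frac{p_{\theta',J}^{n_J}}{p_{\theta,J}^{n_J}}\le2\log(1+|F|e^{-\kappa})=2\log2.$$
Thus $R_J(\theta)\ge3\kappa/4$.

Next we bound the variance of $\iota_j$. Deleting $X_i$ changes $\iota_j$ by $\log(\hat p/p_{\theta,j})(X_i)$, where $\hat p$ is a mixture of the $p_{\theta',j}$ with weights independent of $X_i$. The function equal to $\log^2y$ on $(0,1]$ and to $4(\sqrt y-1)^2$ on $[1,\infty)$ is convex and dominates $\log^2y$. Jensen's inequality, Condition 1 and the Efron–Stein inequality therefore give
$$\operatorname{Var}\iota_j\le(A+4)L\kappa. \tag{4.4}$$

For each $\theta$ there is a $j$ with $R_{j+1}(\theta)-R_j(\theta)\ge\kappa/(2J)\ge10b$. So there is an integer $a\in[0,\kappa]$ with
$$R_j(\theta)+4b\le a\le R_{j+1}(\theta)-4b.$$
There are at most $\kappa^2$ pairs $(j,a)$. Fix one that serves every $\theta$ in a set $G$ with $|G|\ge|F|/\kappa^2$.

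Draw $\theta$ uniformly from $G$, and then draw the data of experiment $i$, where $i$ is $j$ or $j+1$. The variable $\log(g_i^F/g_i^G)$ is at least $-2\log\kappa\ge-b$. By Markov's inequality it exceeds $b$ with probability at most $e^{-b}$. Put $\zeta=(A+4)L/C_1^2+e^{-b}$. By (4.4) and Chebyshev's inequality,
$$P\big(p_{\theta,j}^{n_j}>e^{a-2b}g_j^G\big)\le\zeta,\qquad P\big(p_{\theta,j+1}^{n_{j+1}}<e^{a+2b}g_{j+1}^G\big)\le\zeta. \tag{4.5}$$

Let $u$ and $u'$ be the empirical measures of two independent samples of size $N=\lceil e^a\rceil$ from the uniform distribution on $G$.

In experiment $j$, split each $p_{\theta,j}^{n_j}$ according to whether it exceeds $e^{a-2b}g_j^G$. By (4.5), the large parts contribute at most $2\zeta$ to $E\int|g_j^u-g_j^G|$. The sample average of the small parts has pointwise standard deviation at most $(e^{a-2b}/N)^{1/2}g_j^G\le e^{-b}g_j^G$. Hence $E\int|g_j^u-g_j^{u'}|\le6\zeta$.

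In experiment $j+1$, draw $\theta$ from $u$ and the data from $\theta$. Then $\theta$ is uniform on $G$, and the data have marginal density $g_{j+1}^G$ and are independent of $u'$. Except with probability $\zeta$,
$$g_{j+1}^u\ge p_{\theta,j+1}^{n_{j+1}}/N\ge\tfrac12e^{2b}g_{j+1}^G.$$
By Markov's inequality, $g_{j+1}^{u'}+z_{j+1}\le2e^{b/2}g_{j+1}^G$ except with probability $e^{-b/2}$. Since $e^{b/2}>4$, these two events put the data in $U$. The same argument applies to $U'$.

The left side of (4.3) thus has expectation at most $8\zeta+2e^{-b/2}$. This is less than $10^{-3}$ for large $C_1$, so some realization of $u,u'$ satisfies (4.3). □

We apply the lemma to increasing sample sizes. Suppose that $d_n$ exceeds a sufficiently large constant depending on $A$. By (2.1) there is an $\eta$-cluster with $n\eta^2\ge d_n/2$ and at least $e^{d_n/2}$ members. Discard members to obtain a cluster $F$ with $d_n/20\le\kappa\le d_n/10$. For any $b$ permitted by Lemma 4.2 with $L=80$, take $p_{\theta,j}=p_\theta$ and

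$$n_j=n_0+js,\qquad n_0=\Big\lfloor\frac\kappa{64A\eta^2}\Big\rfloor,\qquad s=\Big\lceil\frac{2\kappa}{J\eta^2}\Big\rceil. \tag{4.6}$$

Since $\eta^2\le2$, rounding changes these quantities by at most a factor of two. Hence $2\kappa\le n_J\eta^2\le5\kappa$, and (4.2) holds. Moreover,

$$c\kappa\le n_0,\qquad n_J\le n,\qquad n_0/s\ge c\kappa/b. \tag{4.7}$$

**Proof of Theorem 2:** Assume (i). Apply Lemma 3.3 with $d=1$ and the estimator of Lemma 4.1. Comparing integrands and using Condition 1 gives
$$V_\Gamma\le4\Gamma h^2(q,p_\theta),\qquad\tau_\Gamma\le\frac1{\log\Gamma}\int q\log^2\frac q{p_\theta}\le\frac{A\,h^2(q,p_\theta)}{\log\Gamma}.$$
Since $d_l$ is bounded, (3.6) and (3.7) hold. This proves (iii) and (iv), and (iii) implies (ii).

Now suppose that $d_n\to\infty$. It suffices to prove (2.2). Indeed, the choice $\varepsilon_n=d_n^{-1/4}$ then gives a pair with $D(w\|v)\le\log2$ and $\limsup n\Delta_n(w,v)=\infty$, which violates (ii), (iii) and (iv).

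The pairs of priors with $v/2\le w\le2v$ form a complete metric space under total variation. On the cone $y/2\le x\le2y$, both partial derivatives of $\phi$ are at most one in absolute value. Thus, on that cone,
$$|\phi(x,y)-\phi(x',y')|\le|x-x'|+|y-y'|. \tag{4.8}$$
Since $D(m_n^w\|m_n^v)=\int\phi(m_n^w,m_n^v)$, each $\Delta_n$ is continuous on this space. So the sets
$$O_N=\{(w,v):\ m\Delta_m(w,v)>\varepsilon_m\sqrt{d_m}\text{ for some }m\ge N\}$$
are open. By Baire's theorem it remains to show that each is dense.

Fix $(w_0,v_0)$ in the space and $\alpha\in(0,1)$. For large $n$, apply Lemma 4.2 to the chain (4.6), with $b=C_1\sqrt\kappa$ and $z_i=(m_{n_i}^{w_0}+m_{n_i}^{v_0})/2$. With the resulting $j,u,u'$, set
$$w=(1-\alpha)w_0+\alpha\,\frac{2u+u'}3,\qquad v=(1-\alpha)v_0+\alpha\,\frac{u+2u'}3.$$
This pair belongs to the space. Let $D_i$ and $D_i^0$ be the relative entropies between the mixtures at sample size $n_i$ for the new pair and the old pair. Convexity, (4.8) and (4.3) give
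$$D_j\le(1-\alpha)D_j^0+10^{-3}\alpha.$$

To bound $D_{j+1}$ from below, use (4.8) on three regions.

On $U$, keep only the terms of the mixtures that come from $u$. Because $\int_U(g_{j+1}^{u'}+z_{j+1})\le e^{-b}$, this costs at most $2e^{-b}$. What remains is $\alpha\phi(\frac23,\frac13)\int_Ug_{j+1}^u$.

On $U'$, keep only the terms from $u'$. At the same cost, this leaves $\alpha\phi(\frac13,\frac23)\int_{U'}g_{j+1}^{u'}$.

Elsewhere keep only the terms from $w_0$ and $v_0$, at a cost of at most $10^{-3}\alpha$. What remains is at least $(1-\alpha)D_{j+1}^0-4e^{-b}$.

Now $\phi(\frac23,\frac13)+\phi(\frac13,\frac23)=\frac13\log2>0.23$, and $D_{j+1}^0\ge D_j^0$. Therefore, for large $n$,
$$D_{j+1}-D_j\ge0.22\,\alpha-8e^{-b}\ge\alpha/5.$$
By (1.1) and (4.7), some $m$ with $n_j\le m<n_{j+1}$ satisfies
$$m\Delta_m(w,v)\ge\frac{\alpha n_0}{5s}\ge c\alpha\sqrt\kappa\ge c'\alpha\sqrt{d_m}.$$
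The last step uses $d_m\le d_n\le20\kappa$. As $n\to\infty$ we have $m\ge c\kappa\to\infty$, so eventually $m\ge N$ and $\varepsilon_m<c'\alpha$. Then $(w,v)\in O_N$. Since $\alpha$ was arbitrary, $O_N$ is dense. □

## 5. Proofs of Theorems 3 and 4

Both lower bounds use the following consequence of (4.3).

**Lemma 5.1:** *Let $j,u,u'$ be given by Lemma 4.2, for any choice of the densities $z_i$, and let $1\le t\le b$. The priors $w=u$ and $v=e^{-t}u+(1-e^{-t})u'$ satisfy $D(w\|v)\le t$ and*
$$D(g_{j+1}^w\|g_{j+1}^v)-D(g_j^w\|g_j^v)\ge t/4.$$

**Proof:** The ratio of the priors, and hence of the mixtures, is at most $e^t$. For $1\le y\le e^t$ we have $\log y\le(1+t)(1-1/y)$. Thus
$$D(g_j^w\|g_j^v)\le(1+t)\int(g_j^w-g_j^v)^+\le10^{-3}t.$$
On $U$, the log ratio in experiment $j+1$ is at least $-\log(e^{-t}+e^{-b})\ge t-\log2\ge0.3t$. Let $x=\int_{U^c}g_{j+1}^w\le10^{-3}$. By the log-sum inequality, $U^c$ contributes at least $x\log x>-0.007$. Hence $D(g_{j+1}^w\|g_{j+1}^v)\ge0.29t$. □

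**Proof of Theorem 3:** Take the estimator of Lemma 4.1. By (3.8) and Condition 2,
$$V_\Gamma+\Gamma\tau_\Gamma\le2\chi^2(q\|p_\theta)\le2Ah^2(q,p_\theta)\qquad\text{for all }\Gamma\ge3.$$
So (3.6) and (3.7) hold with $d=d_n$. Lemma 3.3 gives the assertion about fixed priors, and also $n\Delta_n^*(t)\le Ct\sqrt{d_n}$.

For a second upper bound, let $q$ be the estimator of Lemma 4.1 based on all $n$ observations. By joint convexity, $D(\hat p_n^w\|\hat p_n^v)$ is at most the average of $D(p_\theta\|p_{\theta'})$ under the product of the two posteriors. Condition 1 and the triangle inequality give
$$\Delta_n(w,v)\le2A\,E_v[(f+r_n)\,h^2(q,p_\Theta)].$$
Apply the entropy inequality $E_v[gZ]\le E_v[g\log g]+\log E_ve^Z$ with $Z=cnh^2(q,p_\Theta)$, first for $g=f$ and then for $g=r_n$. By (4.1), this gives $n\Delta_n^*(t)\le C(d_n+t)$. Altogether,

$$n\Delta_n^*(t)\le C\min\{t\sqrt{d_n},\ d_n+t\}. \tag{5.1}$$

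Since $d_n$ is nondecreasing, the upper bound in (2.3) follows.

The lower bound is immediate when $d_n$ is below any fixed constant. Otherwise use the chain (4.6). For $t\le\kappa/40$ take $b=\max(t,C_1\sqrt\kappa)$. By Lemma 5.1, (1.1) and (4.7), some $m\le n$ has
$$m\Delta_m^*(t)\ge\frac{tn_0}{4s}\ge\frac{ct\kappa}b\ge c'\min\{t\sqrt{d_n},\ d_n\}.$$
For $t>\kappa/40$ the same conclusion follows from the case $t=\kappa/40$, because $\Delta_m^*$ is nondecreasing. □

In a convex family we can hold the sample size fixed and shrink the family instead. Fix a member $p_0$, and put $p^{(\gamma)}=\gamma p+(1-\gamma)p_0$ for $0<\gamma\le1$. The formula $h^2(p,q)=\int(p-q)^2/(\sqrt p+\sqrt q)^2$ and Condition 3 give

$$\gamma^2h^2(p,q)/B\le h^2(p^{(\gamma)},q^{(\gamma)})\le B\gamma^2h^2(p,q). \tag{5.2}$$

**Lemma 5.2:** *Assume Condition 3. Let $w,v$ be finitely supported with $D(w\|v)\le t$, and let $w_\gamma,v_\gamma$ be their images under $p\mapsto p^{(\gamma)}$. Then*
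$$\gamma\frac d{d\gamma}D(m_{n+1}^{w_\gamma}\|m_{n+1}^{v_\gamma})\le(1+B^2)(n+1)\,\Delta_n^*(t).$$

**Proof:** All the joint densities are comparable to $p_0^{n+1}$, so we may differentiate under the integral. Since $\gamma\,\partial_\gamma p^{(\gamma)}=p^{(\gamma)}-p_0$, each of the two mixtures satisfies
$$\gamma\,\partial_\gamma m_{n+1}(x^{n+1})=\sum_{i=1}^{n+1}\big[m_{n+1}(x^{n+1})-m_n(x^{-i})p_0(x_i)\big],$$
where $x^{-i}$ omits $x_i$. Put $y=\hat p_n^{w_\gamma}/\hat p_n^{v_\gamma}$. By symmetry, the left side of the asserted inequality equals
$$(n+1)\,E_{w_\gamma}\!\int\big[(\hat p_n^{w_\gamma}-p_0)\log y-(\hat p_n^{v_\gamma}-p_0)\,y\big]=(n+1)\,E_{w_\gamma}\!\int\big[\hat p_n^{v_\gamma}\phi(y,1)+p_0\,\phi(1,y)\big].$$
Here $y\ge1/B$, so comparison of second derivatives gives $\phi(1,y)\le B\phi(y,1)$. Also $p_0\le B\hat p_n^{v_\gamma}$. The expression is therefore at most $(1+B^2)(n+1)\Delta_n(w_\gamma,v_\gamma)$. Finally, $D(w_\gamma\|v_\gamma)\le t$. □

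**Proof of Theorem 4:** Take $A=4B$. In view of (5.1), it is enough to prove

$$n\Delta_n^*(t)\ge ct,\qquad n\Delta_n^*(t)\ge c\min\{t\sqrt{d_n},\ d_n\},\qquad n\rho_n\asymp d_n. \tag{5.3}$$

The family contains two densities at relative entropy at least $\delta^2/4\ge t/(4n)$. On the segment between them choose $p,p'$ with $nD(p\|p')=t/(4A)$. Let $w$ be the point mass at $p$, and let $v$ give masses $e^{-t}$ and $1-e^{-t}$ to $p$ and $p'$.

Under $p$, the likelihood ratio $\Lambda=\prod_{i\le n}(p'/p)(X_i)$ satisfies $E\log^2\Lambda\le t/4+t^2/16\le t^2/2$, by Condition 1. So $\Lambda\ge e^{-t}$ with probability at least $1/2$. On that event the posterior from $v$ gives $p'$ mass at least $1/3$. By (5.2) with $p_0=p$,
$$\Delta_n(w,v)\ge\frac{h^2(p,p')}{18B}\ge\frac{ct}n.$$
This proves the first part of (5.3). It also proves the second part when $d_n$ is below a fixed constant.

For larger $d_n$, choose an $\eta$-cluster with $n\eta^2\ge d_n/2$ and $d_n/(8B)\le\kappa\le d_n/(4B)$. Take $L=32B^2$ in Lemma 4.2. As before, we may assume $t\le\kappa/40$ and put $b=\max(t,C_1\sqrt\kappa)$. Let $n_j=n+1$ and $p_{\theta,j}=p_\theta^{(\gamma_j)}$, where $\gamma_0,\dots,\gamma_J$ is the geometric progression with
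$$\gamma_J^2=\frac{2B\kappa}{(n+1)\eta^2}\le1,\qquad\gamma_0^2=\frac{\gamma_J^2}{512B^3}.$$
By (5.2),
$$2\kappa(\gamma_j/\gamma_J)^2\le H_j\le32B^2\kappa(\gamma_j/\gamma_J)^2,$$
so (4.2) holds. Apply Lemma 5.2 to the priors of Lemma 5.1 and integrate from $\gamma_j$ to $\gamma_{j+1}$:
$$\frac t4\le(1+B^2)(n+1)\,\Delta_n^*(t)\log\frac{\gamma_{j+1}}{\gamma_j}\le\frac{Cn\Delta_n^*(t)}J.$$
Since $J\ge\kappa/(40b)$, the second part of (5.3) follows.

The third part is the usual description of the minimax rate by local entropy; compare Yang and Barron (1999) and Shrotriya and Neykov (2022). Here it is quickly checked. Lemma 4.1 and Condition 1 give $n\rho_n\le Cd_n$. For large $d_n$, the $e^\kappa$ densities $p_{\theta,0}$ have squared Hellinger distances at least $c\kappa/n$, and their $n$-fold products have relative entropies at most $\kappa/4$. Fano's inequality and $D\ge h^2$ give $n\rho_n\ge c\kappa$. For the remaining $d_n$, Le Cam's two-point bound, applied to the pair $p,p'$ above with $t=1$, gives $n\rho_n\ge c$. □

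## 6. Applications

We first return to the parametric setting in which the question arose. Suppose that $\Omega\subset\mathbf R^d$, that $h(p_\theta,p_{\theta'})\asymp|\theta-\theta'|$, and that the two left sides in Condition 1 are at most a constant times $|\theta-\theta'|^2$. A volume comparison bounds the size of clusters. By Theorem 2, any two priors with $D(w\|v)<\infty$ satisfy $\Delta_n(w,v)=o(1/n)$, even if they are discrete or singular. In such a family the exceptional sample sizes of Clarke and Barron are finite in number. An example is the normal location family with means in a bounded set. It also satisfies Condition 2, with $A$ depending only on the diameter of the set.

Next consider densities on $[0,1]^d$ with values in $[1/2,2]$, lying in a fixed, sufficiently large Hölder ball of smoothness $s$. Here $\rho_n\asymp n^{-2s/(2s+d)}$; see Yang and Barron (1999). Theorem 4 gives, for large $n$,
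$$\Delta_n^*(1)\asymp n^{-\frac12-\frac s{2s+d}}.$$

If the smoothness requirement is dropped, the family contains the equidistant densities $1+\frac12\xi_i$, where the $\xi_i$ are Rademacher functions. Then $d_n\asymp n$ and $\rho_n\asymp1$, so no estimator is uniformly consistent. Nevertheless, $\Delta_n^*(1)\asymp n^{-1/2}$. Bayesians whose priors are within one unit of relative entropy come to agree at a uniform rate, in a family where the true density cannot be learned uniformly.

Theorem 4 also measures how inaccurate a prior may be. Under Condition 3, let $1\le t_n\le n\delta^2$. Dividing (2.4) by $\rho_n$ shows that
$$\Delta_n^*(t_n)=o(\rho_n)\quad\text{if and only if}\quad t_n=o(\sqrt{n\rho_n}).$$
The excess risk from a wrong prior is thus guaranteed to be negligible beside the minimax risk exactly when the error in the prior is small compared with the square root of the visible dimension.

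Finally, the implication from (i) to (iv) in Theorem 2 fails without Condition 1. On the circle of length one, for $a\in[0,1)$ and $0<s\le1/8$, let $p_{a,s}$ be proportional to $0$ on $[a,a+s)$, to $1$ on $[a+s,a+\frac12)$, and to $2$ elsewhere. The squared Hellinger distance between two such densities is comparable to the length of the set where these step functions differ. Hence
$$h^2(p_{a,s},p_{a',s'})\asymp|a-a'|+|s-s'|,$$
with $|a-a'|$ measured on the circle. This family has finite metric dimension, and it still does after the uniform density is adjoined.

Apply Lemma 3.4 with $\theta_0$ the uniform density and $G=\{p_{i/K,\,1/K}:0\le i<K\}$, where $K\ge8$. Then $\sigma$ is the time needed to collect $K$ equally likely coupons. Its mean is $K\sum_{i\le K}1/i$ and its variance is at most $2K^2$. By Chebyshev's inequality, some integer within $2K$ of the mean has probability at least $1/(8K+2)$. Letting $K$ increase, we obtain
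$$\Delta_n^*(1)\ge c\,\frac{\log n}n\qquad\text{for infinitely many }n.$$
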